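\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}

\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cN{\mathcal{N}}\def\cO{\mathcal{O}}
\def\cX{\mathcal{X}}\def\cY{\mathcal{Y}}\def\cZ{\mathcal{Z}}\def\sE{\mathbb{E}}
\def\ellfg{\ell^{\mathrm{fg}}}\def\ellcg{\ell^{\mathrm{cg}}}
\def\Rate{\mathrm{Rate}}

\title{A Short Proof of Fast Rates for Learning with Set-Level Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labels attached to sets of instances can be used to pretrain features for an
instance-level task. Zhang, Khan, Chen and Grossman proved that their two-stage
algorithm FACILE attains a fast excess risk rate in this setting. Their proof rests on
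an external theorem about empirical risk minimization under a weak central condition.
We give a self-contained proof of about one page. It uses a scalar inequality, verified
by factoring one derivative, followed by Markov's inequality on a finite net. The bound
has explicit constants and holds for any coarse-grained loss, whereas the original
theorem treats the zero-one loss.
\end{abstract}

\section{Introduction}

A label for a whole collection is often much cheaper than labels for its members. A
pathology slide, for example, comes with its organ of origin, while labeling its patches
takes an expert. The FACILE algorithm of \citet{zhang2023} learns a feature map from $m$
labeled sets and then fits a predictor on these features from $n$ labeled instances.
Their main result, Theorem~4, says that if the pretraining risk is $\cO(m^{-\alpha})$
and $m=\Omega(n^{\beta})$, then the downstream excess risk is of order
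$(\log n)/n+n^{-\alpha\beta}$.

The difficulty is that the hypothesis responsible for fast rates, the central condition,
concerns an ideal feature map, while the predictor is trained on a learned one.
\citet{zhang2023} show that the learned features satisfy a weak central condition and
then invoke Proposition~9 of \citet{robinson2020}. That proposition contains the
statistical part of the argument, and it builds in turn on the moment-problem method of
\citet{mehta2014} and \citet{vanerven2015}.

\paragraph{Our contribution}
We replace this chain of results by the inequality
\begin{equation}\label{eq:scalar}
  6\exp(-t/2)\;\le\;4+2\exp(-t)-t\qquad(t\le 1).
\end{equation}
Let $t$ be the rescaled excess loss on the learned features, and take expectations. The
left side is the moment needed for a Chernoff bound. On the right, the mean of $t$ is
the rescaled excess risk, and the mean of $\exp(-t)$ is at most $1$ plus a multiple of
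the pretraining risk. One integration therefore gives the fast rate and also accounts
for the error in the features. The proof needs no variance bound, no duality theorem,
and no case distinction. It also never uses the form of the coarse-grained loss, so it
covers continuous set-level labels at the same rate.

\section{Fast Rates from Coarse-Grained Labels}

\paragraph{Notation}
We work in the model of \citet{zhang2023}. A random tuple $(X,Y,S,W)$ consists of an
instance $X\in\cX$, its fine-grained label $Y\in\cY$, a set $S$ of instances containing
$X$, and the coarse-grained label $W$ of that set. The class $\cE$ consists of feature
maps $e:\cX\to\cZ$, and the class $\cF$ of predictors $f:\cZ\to\cY$. The losses for the
two kinds of label are $\ellfg$ and $\ellcg$, and we abbreviate
\[
  \ell_{f,e}=\ellfg(f\circ e(X),Y).
\]
We write $P$ for expectation over $(X,Y,S,W)$ with any learned objects held fixed.

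Each $e\in\cE$ comes with its best set-level predictor $h_e$, denoted $g_e\circ\phi^e$
by \citet{zhang2023}. Its coarse-grained risk is $r(e)=P\,\ellcg(h_e(S),W)$. The model
posits an ideal feature map $e_0\in\cE$ with $h_{e_0}(S)=W$ almost surely.

\subsection{The FACILE Algorithm}

The first stage applies any learning algorithm to $m$ i.i.d.\ copies of $(S,W)$ and
returns $\hat e\in\cE$. The second stage receives $n$ i.i.d.\ copies of $(X,Y)$,
independent of the first stage. With $P_n$ denoting the average over this sample,
empirical risk minimization (ERM) returns any
$\hat f\in\arg\min_{f\in\cF}P_n\ell_{f,\hat e}$. The excess risk of the result is
\[
  P\ell_{\hat f,\hat e}-P\ell_{f^*,e^*},\qquad\text{where}\quad
  e^*\in\arg\min_{e\in\cE}r(e),\quad f^*\in\arg\min_{f\in\cF}P\ell_{f,e^*}.
\]

\subsection{Theoretical Analysis}

We first recall the hypotheses.

\begin{defn}[Pretraining rate]\label{def:rate}
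$\Rate_m(\delta)$ is a number such that $r(\hat e)\le\Rate_m(\delta)$ with probability
at least $1-\delta$. We write $\Rate_m=\cO(m^{-\alpha})$ if it has this order at each
fixed confidence level.
\end{defn}

\begin{defn}[Relative Lipschitzness]\label{def:rel}
$\cF$ is $L$-Lipschitz relative to $\cE$ if
\[
  |\ellfg(f\circ e(x),y)-\ellfg(f\circ e'(x),y)|\le L\,\ellcg(h_e(s),h_{e'}(s))
\]
for every input set $s$ and all $x\in s$, $y\in\cY$, $f\in\cF$ and $e,e'\in\cE$.
\end{defn}

\begin{defn}[Central condition]\label{def:central}
The $\eta$-central condition holds for the features $Z=e_0(X)$, where $\eta>0$, if some
$f_0\in\cF$ satisfies
\[
  P\exp\bigl(-\eta(\ell_{f,e_0}-\ell_{f_0,e_0})\bigr)\le1\qquad\text{for all }f\in\cF.
\]
\end{defn}

\begin{defn}[Lipschitz parameterization]\label{def:param}
Identify each $f\in\cF$ with its parameter vector in $\mathbb{R}^d$. The class is
$L'$-Lipschitz in its parameters if, for all $f,f'\in\cF$, $z\in\cZ$ and $y\in\cY$,
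\[
  |\ellfg(f(z),y)-\ellfg(f'(z),y)|\le L'\|f-f'\|_2 .
\]
\end{defn}

\citet{zhang2023} take this last hypothesis from \citet{robinson2020} without writing it
out. It may also be imposed on the predictions $f(z)$. In that reading, compactness of
$\cY$ and smoothness of the loss serve to provide a Lipschitz constant $K$ for
$\ellfg(\cdot,y)$, uniform in $y$. Definition~\ref{def:param} then holds with $KL'$ in
place of $L'$, which leaves the rate \eqref{eq:rate} below unchanged. Compactness has no
other role. Appendix~\ref{app:example} shows that without any uniformity in $y$ the
statement would be false.

\begin{theorem}\label{thm:main}
Assume the $\eta$-central condition and $|\ellfg|\le B$. Let $\cF$ be $L$-Lipschitz
relative to $\cE$ and $L'$-Lipschitz in its parameters, which lie in a ball of radius
$R$ in $\mathbb{R}^d$. Put $V=\max\{2B,1/\eta\}$. For any $\rho>0$ and $\delta\in(0,1)$,
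with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
  P\ell_{\hat f,\hat e}-P\ell_{f^*,e^*}\le
  \frac{6V}{n}\left(d\log\Bigl(1+\frac{2RL'}{\rho}\Bigr)+\log\frac2\delta\right)
  +4\rho+14L\,\Rate_m(\delta/2).
\end{equation}
In particular, if $\Rate_m=\cO(m^{-\alpha})$ and $m=\Omega(n^\beta)$ with
$\alpha,\beta>0$, then with probability at least $1-\delta$ the excess risk is at most
\begin{equation}\label{eq:rate}
  \cO\left(\frac{d\alpha\beta\log(RL'n)+\log\frac1\delta}{n}
  +\frac{B+2L}{n^{\alpha\beta}}\right).
\end{equation}
\end{theorem}

For $\ellcg(w,w')=\mathbf{1}\{w\ne w'\}$, the bound \eqref{eq:rate} is Theorem~4 of
\citet{zhang2023}. As in their theorem, the constant in the first term depends on $B$
and $\eta$. Here it is a numerical multiple of $V$. The rate is fast, up to the
logarithm, whenever $\alpha\beta\ge1$.

The complete proof is in Appendix~\ref{app:proof}. Proposition~\ref{prop:moment} proves
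and integrates \eqref{eq:scalar}, and the theorem follows by applying it at each point
of a net of $\cF$.

\section{Related Work}

\paragraph{Learning from weak labels}
The two-stage analysis and the relative Lipschitz condition are due to
\citet{robinson2020}, and \citet{zhang2023} extend them to sets. The proof in the latter
paper is the only one we know of for their theorem. Both papers transfer the central
condition to the learned features. For categorical labels, \citet{zhang2023} do this by
separating the sets that are classified correctly from the others. We keep the idea of a
transfer, as well as the comparison with $e^*$ in their Proposition~5, but we use only
the $L_1$ distance between the two excess losses. The model of \citet{robinson2020} is
the case of singleton sets whose features include the instance itself. For a norm loss
$\ellcg$, their Theorem~10 requires $m=\Omega(n^{2\beta})$, and Theorem~\ref{thm:main}
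shows that $m=\Omega(n^\beta)$ suffices.

\paragraph{The moment-problem method}
A Chernoff bound at half the exponent, followed by a union bound over a net, is the
strategy of \citet{mehta2014} and \citet[Section~7]{vanerven2015}. For each predictor,
they find an exponent at which the exponential moment of the negated excess loss equals
$1$, perturbing the loss if there is none. They then bound the moment at half that
exponent using the duality theorem of \citet{kemperman1968}, with a feasibility lemma
and a further perturbation on the boundary. The form of \eqref{eq:scalar} is theirs:
after a change of sign, it is a feasible point of their dual program. Our simplification
is to choose coefficients that can be checked in one line and to integrate the
inequality directly, at one exponent for all predictors. The exponential moment then
need not equal $1$. This removes the surrounding steps and allows the moment to exceed
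$1$ by the pretraining error.

\paragraph{Other routes to fast rates}
For bounded losses, the central condition implies a Bernstein condition
\citep{vanerven2015,mehta2017}. A proof along that route would derive a variance bound,
transfer it to the learned features, apply Bernstein's inequality, and solve for the
excess risk. Alternatively, \citet[Lemma~13]{grunwald2020} compare the excess risk with
an exponential moment under the central condition and a witness condition, generalizing
comparisons of Kullback--Leibler and Hellinger divergences such as that of
\citet{birge1998}. They combine this with a bound of \citet{tzhang2006}; see also
\citet{grunwald2023}. Up to constants, the case $T=T_0$ of
Proposition~\ref{prop:moment} is known from these works and from \citet{mehta2014}. Our
proof uses none of these results.

\section{Conclusion and Discussion}

\paragraph{Summary}
The excess risk bound for FACILE follows from one scalar inequality and a union bound.
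The pretraining risk enters linearly, with coefficient $14L$, for every coarse-grained
loss.

\paragraph{Limitation and future work}
We have not optimized the constants or weakened the relative Lipschitz condition, which
is demanding. For the zero-one loss, it forces two feature maps with the same prediction
on a set to have the same loss on each of its members. The proof needs only the averaged
consequence \eqref{eq:close}, and it would be useful to verify this directly for
concrete set-input models.

\appendix

\section{Proof of the Excess Risk Bound}\label{app:proof}

In the following proposition, $T$ and $T_0$ will be the rescaled excess losses on the
learned and the ideal features.

\begin{prop}\label{prop:moment}
Let $T$ and $T_0$ be random variables with values in $[-1,1]$, and suppose that
$\sE\exp(-T_0)\le1$. Then
\[
  \sE\exp(-T/2)\le\exp\bigl(\sE|T-T_0|-\tfrac16\,\sE T\bigr).
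\]
\end{prop}

\paragraph{Proof.}
The function $4+2\exp(-t)-t-6\exp(-t/2)$ vanishes at $0$. Its derivative is
\[
  \bigl(1-\exp(-t/2)\bigr)\bigl(2\exp(-t/2)-1\bigr),
\]
which has the sign of $t$ for $t\le1<\log4$. This proves \eqref{eq:scalar}. Since
$\exp(-t)$ is $3$-Lipschitz on $[-1,1]$, we have $\sE\exp(-T)\le1+3\,\sE|T-T_0|$.
Integrating \eqref{eq:scalar} now gives
$\sE\exp(-T/2)\le1+\sE|T-T_0|-\frac16\sE T$, and $1+x\le\exp(x)$ finishes the proof.
\qed

\paragraph{Proof of the main theorem.}
Condition on the first stage, so that $\hat e$ is fixed, and put
$\varepsilon=L\,r(\hat e)$. Take $e'=e_0$ in Definition~\ref{def:rel} and integrate.
Since $h_{e_0}(S)=W$ and $r(e^*)\le r(\hat e)$,
\begin{equation}\label{eq:close}
  P|\ell_{f,e}-\ell_{f,e_0}|\le L\,r(e)\le\varepsilon
  \qquad\text{for all }f\in\cF\text{ and }e\in\{\hat e,e^*\}.
\end{equation}

Fix $f\in\cF$ and write $\Delta_f=\ell_{f,\hat e}-\ell_{f_0,\hat e}$. The variables
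$T=\Delta_f/V$ and $T_0=(\ell_{f,e_0}-\ell_{f_0,e_0})/V$ lie in $[-1,1]$, and
$P|T-T_0|\le2\varepsilon/V$ by \eqref{eq:close}. As $\eta V\ge1$, Jensen's inequality
and the central condition give $(P\exp(-T_0))^{\eta V}\le P\exp(-\eta VT_0)\le1$. So
Proposition~\ref{prop:moment} applies. Multiplying its bound over the $n$ independent
observations yields
\begin{equation}\label{eq:exp}
  \sE\exp\Bigl(\frac{n}{6V}\bigl(P\Delta_f-3P_n\Delta_f-12\varepsilon\bigr)\Bigr)\le1.
\end{equation}

Let $\cN$ be a maximal subset of $\cF$ whose points are more than $\rho/L'$ apart. The
balls of radius $\rho/(2L')$ around these points are disjoint and lie in a ball of
radius $R+\rho/(2L')$, so comparing volumes gives $|\cN|\le(1+2RL'/\rho)^d$. By
\eqref{eq:exp}, Markov's inequality and a union bound, with probability at least
$1-\delta/2$,
\[
  P\Delta_f\le3P_n\Delta_f+12\varepsilon+\frac{6V}{n}\log\frac{2|\cN|}{\delta}
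  \qquad\text{for all }f\in\cN.
\]
By maximality, some $f\in\cN$ is within $\rho/L'$ of $\hat f$, and then
$|\Delta_f-\Delta_{\hat f}|\le\rho$ everywhere. Also $P_n\Delta_{\hat f}\le0$, because
$\hat f$ minimizes the empirical risk. Hence, on the same event,
\begin{equation}\label{eq:erm}
  P\ell_{\hat f,\hat e}-P\ell_{f_0,\hat e}=P\Delta_{\hat f}
  \le4\rho+12\varepsilon+\frac{6V}{n}\log\frac{2|\cN|}{\delta}.
\end{equation}

The central condition and $\exp(-x)\ge1-x$ show that $f_0$ minimizes $P\ell_{f,e_0}$.
Together with \eqref{eq:close}, this gives
\[
  P\ell_{f_0,\hat e}\le P\ell_{f_0,e_0}+\varepsilon
  \le P\ell_{f^*,e_0}+\varepsilon\le P\ell_{f^*,e^*}+2\varepsilon.
\]
Add this to \eqref{eq:erm}. Since $\varepsilon\le L\,\Rate_m(\delta/2)$ with probability
at least $1-\delta/2$ over the first stage, \eqref{eq:main} follows.

For \eqref{eq:rate}, take $\rho=Bn^{-\alpha\beta}$. The last two terms of
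\eqref{eq:main} are then $\cO((B+2L)n^{-\alpha\beta})$, and
$\log(1+2RL'n^{\alpha\beta}/B)\sim\alpha\beta\log(RL'n)$ as $n\to\infty$. \qed

\section{Lipschitzness in the Parameters}\label{app:example}

This appendix is not needed for the proof. It explains the reading in
Definition~\ref{def:param}: Lipschitz predictions and a compact $\cY$ do not imply
\eqref{eq:rate} if the loss is only smooth for each label separately.

Take $\cE=\{e_0\}$ and a constant $W$, so that pretraining is exact. Let $\cY=[0,1]$,
and let $\cF$ consist of the constant predictors $\theta\in[0,1]$. Set $Y=1/J$, where
$J$ falls in the block $I_k=\{2^k,\dots,2^{k+1}-1\}$ with probability $1/(k(k+1))$ for
$k\ge1$, and is uniform within each block. List the nonempty subsets of the individual
blocks, without repetition, as $A_1,A_2,\dots$. Choose smooth functions
$b_i:\mathbb{R}\to[0,1]$ with disjoint supports in $(0,\infty)$ and $b_i(1/i)=1$. Define
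\[
  \ellfg(\theta,1/j)=\sum_{i:\,j\in A_i}b_i(\theta)\qquad(j\ge2),
\]
and let the loss vanish for all other labels. Each sum is finite, so the loss is smooth
in $\theta$, and it takes values in $[0,1]$. The predictor $f_0=0$ has zero loss, so the
central condition holds for every $\eta$.

Given any sample of size $n$, let $k=\lceil\log_2(2n)\rceil$. The unobserved elements of
$I_k$ form a set $A_i$ containing at least half of $I_k$. The predictor $\theta=1/i$ has
zero empirical risk and is therefore a valid output of ERM. Its excess risk is at least
$1/(2k(k+1))$, which is of order $1/\log^2n$.

\end{document}
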